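# Restoring the Common Prior in Bayesian Games with Exogenous Types

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Agents who disagree about how the world works are often modeled with one influence diagram each. Yet in a finite game a difference in beliefs can be rewritten as a difference in tastes, if every utility is allowed to depend on everything. We ask when this can be done while keeping a given graph. We answer the question for finite games in which each agent receives one noisy private type, generated by hidden variables that no action affects. Her payoff depends on her own type, on actions and on hidden variables, and the rewriting may change the domains of the hidden variables. First, we identify the beliefs that utilities cannot absorb. They concern those opponents who affect an agent and whose types are d-separated, given her own, from the hidden variables in her payoff. Second, given the agents' graphs and a graph containing them, we give four conditions that hold exactly when every game on the former has the same expected payoffs as a common-prior game on the latter. The conditions can be checked in polynomial time. If moves are simultaneous and a condition fails, some game has a set of equilibria that no common-prior game on that graph has, whatever its utilities.

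**Categories and Subject Descriptors**

I.2.11 [**Artificial Intelligence**]: Multiagent systems

**General Terms**

Economics, Theory

**Keywords**

common prior, Bayesian games, multi-agent influence diagrams, state-dependent utility

## 1. INTRODUCTION

People who must act together often disagree, and a modeler who wants to describe them has a choice to make. She can say that they believe different things, or that they want different things. The second description is more convenient, because it keeps the *common prior assumption* (CPA) and the tools that rely on it. It is also always available in a finite game, since the ratio between an agent's beliefs and a reference prior can be multiplied into her utility [14]. The resulting utility, however, generally depends on every agent's type. Whatever the modeler knew about who cares about what has been lost.

Take two investors who are deciding whether to back a founder, and who disagree about how likely he is to be diligent. If their payoffs depend only on what everyone does, no choice of utilities will hide their disagreement in general. Now suppose that his diligence and their returns are both influenced by some hidden condition of the market. It turns out that any disagreement about him can then be redescribed as a difference in how the investors value market conditions. Which of the two cases applies is a matter of edges in a graph.

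Antos and Pfeffer [2] describe such situations by a collection of *blocks*, each holding a multi-agent influence diagram (MAID). The diagrams have the same nodes but may have different edges. They note that a game with a common prior fits in one MAID, and they motivate their theory of reasoning patterns across blocks by stating that one graph no longer suffices once the CPA is dropped. We ask *for which graphs* this is so. Given the graphs of the blocks and a graph $G$ containing them, such as their union, is every game with these blocks equivalent to a common-prior MAID on $G$?

We give a complete answer for games in which each agent has a single noisy type that no action affects, and cares about others' types only through actions and hidden variables. Agents may move several times and observe one another's moves. We first find the beliefs that cannot be moved into utilities. We then find four graphical conditions that say exactly when those beliefs always fit into one prior on $G$. Equivalence means equality of expected payoffs. For simultaneous moves, the answer is the same if we ask only for the same equilibria.

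Section 2 defines the games and Section 3 the graphical notions we need. Sections 4 and 5 prove the two theorems. Section 6 applies them to small organizations, and Section 7 lists what remains open.

### Related Work

MAIDs are due to Koller and Milch [11], and blocks were introduced in [1]. Networks of influence diagrams [9] can be compiled into a larger MAID that copies the nodes of each block, whereas our graph is fixed. Subjective MAIDs without a common prior are developed further in [8], and graphical models of private signals in [19].

The closest earlier result is the equivalence mentioned above, stated by Myerson [14] for Harsanyi's model [10]. It places no restriction on utilities. At the other extreme, Morris [13] and Samet [15] characterize the beliefs that already derive from a common prior. Vorob'ev [18] and Biesel et al. [3] determine when locally consistent distributions can always be merged. In those works utilities are not rewritten, and the prior need not respect a given causal graph. Our problem has both features. For a single agent, Tsakas [17] recovers beliefs under state-dependent utility through a variable in which she has no stakes. Our notion of blindness is a graphical, strategic relative of that idea.

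The proofs borrow several ideas. Coordinates indexed by connected sets come from Drton and Richardson [6], and small perturbations along connected hidden variables from Evans [7]. Large payoffs that exploit weak correlations recall Crémer and McLean [4]. Lemma 3 is a variance form, in the style of Efron and Stein [5], of the common-ancestor principle of Steudel and Ay [16]. Lipman [12] used events of small probability to imitate heterogeneous priors.

## 2. BLOCKS AND DIAGRAMS

A **diagram** for agents $N=\{1,\dots,n\}$ is a directed acyclic graph with four kinds of nodes.

1. **States** are hidden chance nodes. Their parents are states.
2. Each agent $i$ has one **type** $T_i$, a chance node whose parents are states.
3. The parents of a **decision** of $i$ are $T_i$ and any set of decisions.
4. Each agent has one **utility** $U_i$. Its parents are $T_i$, any set of states and any set of decisions.

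The diagram is **simultaneous** if each agent $i$ has exactly one decision $d_i$, which observes only $T_i$ and is a parent of $U_i$.

All domains are finite, and each agent has at least two types. A **prior** on a diagram consists of domains for the states and conditional distributions for the chance nodes. We require the conditional distributions of the *type* nodes to be strictly positive. This is the sense in which types are noisy.

A **block structure** consists of a diagram $G$ and diagrams $G_1,\dots,G_n$, each obtained from $G$ by deleting some (possibly no) edges into chance nodes. A **block game** with this structure specifies type sets and action sets, and gives each agent $i$ a prior $P_i$ on $G_i$ and a utility function $u_i$. A strategy profile $\sigma$ gives each decision a distribution over actions for every value of its parents. The **interim payoff** of type $t_i$ is the expectation of $u_i$ under $P_i$ and $\sigma$, given $T_i=t_i$. In an equilibrium, every type maximizes her interim payoff.

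It is common knowledge who holds which prior. Uncertainty about others' beliefs is carried by the types. For instance, a game of [1] whose blocks are payoff tables, with beliefs of full support, is obtained by letting $T_i$ name the block of $i$ and letting one state be a parent of all types.

A **MAID on $G$** is a game with a single prior on $G$ and any utility functions that respect $G$. When comparing it with a block game we require the same type sets and action sets. The domains of its states may differ, since nobody observes them. The MAID **represents** the block game if every type has the same interim payoff in both, under every strategy profile.

## 3. SOURCES AND BLINDNESS

The **audience** of a state is the set of type and utility nodes that it reaches by a directed path whose interior consists of states. A set of type and utility nodes **has a common cause** if it has at most one element or lies within one audience. Two nodes are **linked** if the pair has a common cause. We use the same words for agents, meaning their type nodes. Unless a block is named, these notions refer to $G$.

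Because the domains of states are free, priors have a simple standard form (compare [7]).

**Lemma 1:** *The priors and utilities on a diagram produce the same type distributions and interim payoffs as the following models. There are finitely many independent finite random variables, called* sources, *each shown to a set of nodes with a common cause. Given the sources, the types are independent, each drawn from a strictly positive kernel that depends on the sources shown to it. The utility of $i$ depends on its parent decisions, on $T_i$ and on the sources shown to $U_i$.*

PROOF: Given a prior, write each state as a function of its parents and an independent finite seed, and show the seed to the audience of the state. Conversely, average each source shown to at most one node into that node's kernel or payoff. Attach every other source to a state whose audience contains the nodes that see it. Let the value of a state list the sources attached to it and to its ancestors. Q.E.D.

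Let $I_i$ be the set of agents $j\ne i$ who own a decision that is an ancestor of $U_i$. We say that $i$ is **blind** to $j\in I_i$ if $T_j$ is not linked to $U_i$, and $T_i$ is not linked to both $T_j$ and $U_i$. Equivalently, $T_i$ d-separates $T_j$ from the states that are parents of $U_i$. Let $B_i$ be the set of agents to whom $i$ is blind.

For $X\subseteq I_i$, consider the graph of links on $U_i$, $T_i$ and the types $T_X$. Let $X^\circ$ consist of the members of $X$ whose types lie in the component of $U_i$.

**Lemma 2:** *We have $X\setminus X^\circ\subseteq B_i$, $(X^\circ)^\circ=X^\circ$ and $B_i^\circ=\emptyset$. Under any prior on $G$, given $T_i$, the types $T_{X\setminus X^\circ}$ are independent of $T_{X^\circ}$ and the sources shown to $U_i$ taken together.*

PROOF: The first three claims follow from the definitions. No source is shown both to the component of $U_i$ and to another node of the graph of links. The two sides are therefore independent. Conditioning on $T_i$, which belongs to one side, keeps them so. Q.E.D.

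## 4. BELIEFS THAT UTILITIES CANNOT ABSORB

An agent's utility may see only a few states, and these may be far from most of the variables about which she has unusual opinions. Nevertheless, blindness is the only obstacle to absorbing those opinions.

**Theorem 1:** *Fix a block structure, type sets and priors $P_1,\dots,P_n$. The following are equivalent.*

*(a) For all action sets and utilities, the block game is represented by a MAID on $G$.*

*(b) There is a prior $Q$ on $G$ such that $Q(t_{B_i}\mid t_i)=P_i(t_{B_i}\mid t_i)$ for all $i$, $t_i$ and $t_{B_i}$.*

*If $G$ is simultaneous, they are also equivalent to:*

*(c) For all action sets and utilities, some MAID on $G$ has the same equilibria as the block game.*

*Under (b), a single prior with the same type distribution as $Q$ serves for all the games in (a).*

PROOF: **From (b) to (a).** Fix $i$ and $t_i$, and write $I=I_i$. For a prior $P$ in the form of Lemma 1, let $L(P)$ be the linear space of functions

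$$f(t_I)=\mathrm E_P\big[\,v\cdot \mathbf 1[T_I=t_I]\;\big|\;T_i=t_i\big],$$

where $v$ ranges over the real functions of the sources shown to $U_i$. The interim payoff of $t_i$ equals $\sum_{a,t_I}\sigma(a\mid t_i,t_I)f_a(t_I)$. Here $a$ ranges over the values of the parent decisions of $U_i$, the term $\sigma(a\mid t_i,t_I)$ is the probability of $a$ given the types, and $f_a$ corresponds to $v=u_i(a,t_i,\cdot)$. We may choose the new utility separately for each $a$ and $t_i$. So it suffices to find one $P$ with $L(P_i)\subseteq L(P)$ for all $i$ and $t_i$.

Name one type of each agent $0$. For $X\subseteq I$ and a vector $s$ of nonzero types for $X$, define the moment

$$f[X,s]=\sum_{t_I:\;t_X=s}f(t_I).$$

The moments determine $f$, because the constant function and the indicators of nonzero types form a basis of the functions on each type set. Let $L$ be the space of functions satisfying

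$$f[X,s]=f[X^\circ,s_{X^\circ}]\cdot Q(s_{X\setminus X^\circ}\mid t_i)\qquad\text{for all }X,s.$$

By Lemma 2 and (b), $L$ contains $L(P_i)$. It also contains $L(P)$ for every $P$ with the same type distribution as $Q$. Call $X$ *rooted* if $X=X^\circ$. A member of $L$ is determined by its moments at rooted sets. We shall perturb $Q$ so that these moments can be chosen freely.

Do the following for every $i$, every nonempty rooted $X\subseteq I_i$ and every $s$.

- Take a spanning tree of the component of $U_i$. Its vertices are $U_i$ and $T_C$, where $C$ is $X$ or $X\cup\{i\}$.
- For each edge, create a uniform random sign and show it to the two ends. Let $\xi_y$ be the product of this tree's signs at vertex $y$.
- For $j\in X$ let $\gamma_j=\mathbf 1_{s_j}-\mathbf 1_0$. Let $\gamma_i$ be a nowhere-zero function on the types of $i$ with sum zero.
- Add $\varepsilon\,\xi_{T_j}\gamma_j$ to the kernel of $T_j$, for each $j\in C$.

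For small $\varepsilon>0$ all kernels stay positive, and we obtain a prior $P$.

Expand the product of the kernels. In each term, every type node contributes either its old kernel or its perturbation from one tree. A term survives averaging over the signs only if each sign occurs twice or not at all. Thus in each tree either all vertices contribute their $\xi$ or none does. Every tree contains a utility node, which contributes nothing, so $P$ and $Q$ have the same type distribution.

Now multiply by $v=\xi_{U_i}$ for the tree of $(i,X,s)$. The same reasoning gives

$$\mathrm E_P\big[v\cdot\mathbf 1[T=t]\big]=\varepsilon^{|C|}\prod_{j\in C}\gamma_j(t_j)\cdot Q(t_{N\setminus C}).$$

Each $\gamma_j$ sums to zero, so the resulting $f$ has $f[X',s']=0$ unless $X'\supseteq X$. Moreover, $f[X,s']\neq0$ exactly when $s'=s$. The choice $v=1$ gives $f[\emptyset]=1$. Ordered by $|X|$, the rooted moments of these functions form a triangular matrix with nonzero diagonal. Hence $L(P)=L\supseteq L(P_i)$. The construction did not involve actions or utilities, which proves the last claim of the theorem as well.

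**From (a) to (b).** Let all actions be bits, and let $u_i$ be the product of the parent decisions of $U_i$. Take a representing MAID with prior $Q$. Constant strategies can produce any value $a$ of these decisions. So the new utility at $(a,t_i)$, averaged over the states given $t_i$, equals $u_i(a)$.

Fix a vector $s$ of types for $B_i$. Let each decision play $1$ exactly when all decisions it observes are $1$ and, if its owner $j$ is in $B_i$, also $T_j=s_j$. The parent decisions of $U_i$ are then functions of $T_{B_i}$, and they are all $1$ exactly when $T_{B_i}=s$. The interim payoff of $t_i$ is $P_i(s\mid t_i)$ in her block. By Lemma 2 it is $Q(s\mid t_i)$ in the MAID.

**From (c) to (b).** Since (a) implies (c), this step completes the proof. The difficulty is that a MAID could exclude a profile by making a *different* agent want to deviate. We build a game in which this cannot happen.

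Choose $\theta\in(0,1)$ smaller than every $P_i(t_{B_i}\mid t_i)$. An action of $j$ consists of a bit $r_j$, together with a bit $y_{j,i,t}$ for each $i$ who is blind to $j$ and each type $t$ of $i$. Type $t$ of $i$ receives

$$r_i\Big(\prod_{j\in B_i}y_{j,i,t}-\theta\Big),$$

or $0$ if $B_i=\emptyset$. Take a MAID with the same equilibria, and let $Q$ be its prior.

Fix $i$ with $B_i\ne\emptyset$ and a type $t$ of $i$. Define profiles $\sigma(x,r)$ in which all bits are chosen independently, as follows.

- Type $t_j$ of $j\in B_i$ sets $y_{j,i,t}=1$ with probability $x_j(t_j)$.
- Type $t$ of $i$ sets $r_i=1$ with probability $r$.
- Every other bit $y_{j,k,t'}$ is $1$ with probability $\theta^{1/|B_k|}$, and the remaining bits are fair.

In the block game, every type except our fixed one is indifferent among all actions. So $\sigma(x,r)$ is an equilibrium exactly when $r\in[0,1]$ maximizes $r\,\ell(x)$, where

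$$\ell(x)=\sum_sP_i(s\mid t)\prod_{j\in B_i}x_j(s_j)-\theta .$$

Consider any other type in the MAID. Her payoff difference between two actions is a polynomial $\varphi(x,r)$, affine in $r$. Inside the open cube, the sets $\{\ell>0\}$ and $\{\ell<0\}$ are open and nonempty. On them, $\sigma(x,1)$ and $\sigma(x,0)$ respectively are equilibria in which she uses all her actions. Hence $\varphi(\cdot,1)$ and $\varphi(\cdot,0)$ vanish identically, and so does $\varphi$. The same argument shows that the payoff of our fixed type does not depend on her own $y$ bits.

Let $\ell'(x)$ be her gain in the MAID from playing $r_i=1$ rather than $r_i=0$. We have shown that $\sigma(x,r)$ is an equilibrium there exactly when $r$ maximizes $r\,\ell'(x)$. Thus $\ell$ and $\ell'$ have the same sign everywhere.

Her opponents' play depends on types only through the bits $y_{j,i,t}$. Lemma 2 therefore gives

$$\ell'(x)=\sum_sQ(s\mid t)\,\psi\big((x_j(s_j))_{j\in B_i}\big)$$

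for a polynomial $\psi(z_1,\dots,z_m)$ that is affine in each variable, where $m=|B_i|$. Taking each $x_j$ constant shows that $\psi$ has the sign of $z_1\cdots z_m-\theta$. So $\psi$ vanishes identically after substituting $z_m=\theta/(z_1\cdots z_{m-1})$. Its monomials become distinct Laurent monomials, except that $1$ and $z_1\cdots z_m$ both become constants. It follows that $\psi=c\,(z_1\cdots z_m-\theta)$ with $c>0$.

Finally, fix $s$. Let each $x_j$ vanish outside $s_j$, with $\prod_jx_j(s_j)=\theta/P_i(s\mid t)$. Then $\ell(x)=0$, so $\ell'(x)=0$, which says that $Q(s\mid t)=P_i(s\mid t)$. Q.E.D.

In particular, if no agent is blind to anyone, every block game is represented by a MAID on $G$ with independent uniform types. This is Myerson's conclusion, obtained without adding an edge.

## 5. A COMMON PRIOR ACROSS BLOCKS

It remains to decide when condition (b) holds for all priors. Let $D_i$ be the set of agents in $B_i$ who are linked to $i$ *in her own block $G_i$*. She may believe that their types copy hers. Draw an **arrow** $i\to j$ for each $j\in D_i$. For a set $X$ of agents, let $X^*$ consist of $X$ and all agents reachable from it by arrows. The four conditions are as follows.

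1. **Exclusivity:** the sets $B_i$ are pairwise disjoint.

   Two agents who are blind to the same third agent could simply disagree about him.

2. **No feedback:** $i\notin B_i^*$ for every $i$.

   Otherwise the beliefs of others can force a correlation that $i$ denies.

3. **Relay:** if $X\subseteq B_i$ has a common cause in $G_i$, then $X^*$ has a common cause in $G$.

   Information that $i$ attributes to all of $X$ may be copied along the arrows, and one state must be able to deliver it to everyone it reaches.

4. **Anchoring:** each $i$ satisfies at least one of the following:

   (a) whenever $X\subseteq B_i$ and $\{i\}\cup X$ has a common cause in $G_i$, the set $\{i\}\cup X^*$ has one in $G$;

   (b) $D_i^*$ has a common cause in $G$.

   Either $i$ can share in the information that is relayed, or the agents downstream can be coordinated without her.

In conditions 3 and 4a it is enough to test singletons and the intersections of $B_i$ with audiences in $G_i$. All four can thus be checked in polynomial time. We need one more fact before proving that they are the right conditions.

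**Lemma 3:** *Let $Z,Z_1,\dots,Z_m$ be bits computed from independent sources, with $\Pr(Z_k\ne Z)\le\tau$ for each $k$. If no source is an argument of every $Z_k$, then $\mathrm{Var}(Z)\le m^2\tau$.*

PROOF: Let $E_k$ be conditional expectation given the arguments of $Z_k$. These operators are contractions in $L^2$, and by independence $E_1\cdots E_mZ=\mathrm E Z$. Also $\|Z-E_kZ\|\le\|Z-Z_k\|\le\sqrt\tau$. Telescoping gives $\|Z-\mathrm EZ\|\le m\sqrt\tau$. Q.E.D.

**Theorem 2:** *Fix a block structure as in Section 2. Every block game with this structure is represented by a MAID on $G$ if and only if conditions 1–4 hold. If $G$ is simultaneous and a condition fails, some block game with this structure has a set of equilibria that no MAID on $G$ has.*

PROOF: By Theorem 1, we must show that the conditions hold exactly when, for all type sets and priors, some $Q$ satisfies (b).

**Necessity.** If condition 1 fails, give two agents priors under which all types are independent, with different distributions for an agent to whom both are blind. No $Q$ agrees with both.

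For the other conditions we describe priors without noise, and then mix every type kernel with the uniform one, using weight $\eta$. Suppose that some $Q$ satisfies (b) for each $\eta>0$. We write $o(1)$ for terms that vanish as $\eta\to0$. Unless stated otherwise, types lie in $\{0,1,\bot\}$ and are independent and uniform.

The *copying prior* of an agent $i$ with $D_i\neq\emptyset$ has a fair bit for each $j\in D_i$, shown to $i$ and $j$. The type $T_j$ equals this bit. The type $T_i$ is the common value of the bits if they agree, and $\bot$ otherwise.

Let $w$ be the agent at which a condition fails, and give copying priors to the agents in $B_w^*\setminus\{w\}$ that have outgoing arrows. By (b), the following holds with $Q$-probability $1-o(1)$: along each arrow $i\to j$ leaving one of these agents, $T_i\in\{0,1\}$ implies $T_j=T_i$.

*Condition 2 fails.* Some $j\in B_w$ has a path of arrows to $w$. Let $w$ believe that $T_j$ is a fair bit independent of $T_w$. Then $Q(T_w=T_j)\le\frac12+o(1)$ by (b). Copying along the path gives $Q(T_w=T_j)=1-o(1)$, a contradiction. From now on we may assume condition 2, so $w\notin B_w^*$.

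*Condition 3 fails for $X\subseteq B_w$.* Let $w$ believe that all types in $X$ equal one fair bit, independent of $T_w$. Pick $j\in X$ and let $Z=\mathbf 1[T_j=1]$. Under $Q$ its variance is $\frac14-o(1)$, and each $T_k$ with $k\in X^*$ determines it with error $o(1)$. Regard the randomness in each type's kernel as a further source shown to that type alone. No source is shown to all of $X^*$, so Lemma 3 gives a contradiction. We may now assume condition 3 too.

*Condition 4 fails.* Let $X$ violate 4a. Then $\emptyset\neq X\subseteq D_w$, and $X\ne D_w$ because condition 3 holds and 4b fails. In the prior of $w$, show a fair bit $\beta$ to $\{w\}\cup X$. For each $m\in D_w\setminus X$, show another fair bit $\beta_m$ to $w$ and $m$. Put

$$T_j=\beta\ \ (j\in X),\qquad T_m=\beta_m,\qquad T_w=(\beta\oplus\beta_m)_{m\in D_w\setminus X}.$$

The types of $w$ are now bit vectors, and $\beta$ is fair given each of them. Define $Z$ as before. Whatever distribution $Q$ gives to $T_w$, the variance of $Z$ is $\frac14-o(1)$.

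With error $o(1)$, the bit $Z$ is determined by $T_k$ for each $k\in X^*$, and by the pair $(T_w,T_k)$ for each $k\in(D_w\setminus X)^*$. By Lemma 3, some source is shown to all of $X^*$ and to a member of each such pair. If it is shown to $w$, then $\{w\}\cup X^*$ has a common cause. If not, $D_w^*$ has one. Both were excluded.

**Sufficiency.** Write each $P_i$ as in Lemma 1, on the graph $G_i$, discarding source values of probability zero. We use the following notation.

- $h_i$ lists the sources of $P_i$ shown to $T_i$, and $g_i$ lists the others.
- $K^i_j(\cdot\mid h_i,g_i)$ is the kernel of $T_j$. For $j\in B_i\setminus D_i$ it does not involve $h_i$.
- $\mu_i(h\mid t)$ is the posterior of $h_i$ given $T_i=t$. It is strictly positive.
- $\pi_i(\cdot\mid h)$ is the distribution of $T_{B_i}$ given $h_i=h$.

Then

$$P_i(t_{B_i}\mid t)=\sum_h\mu_i(h\mid t)\,\pi_i(t_{B_i}\mid h).\tag{1}$$

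Let $\kappa>0$ be the least entry of all the kernels and posteriors, and put $\varepsilon=\kappa^2/2$. Identify the types of $j$ with the integers modulo $m_j$.

Say that $j$ is *watched* by $i$ if $j\in B_i$. By condition 1, an agent has at most one watcher. An unwatched agent is *ordinary* if she satisfies 4a, and *exceptional* otherwise. An exceptional agent satisfies 4b and has $D_i\neq\emptyset$. The plan is to generate each watched type from the model of its watcher.

*Step 1: the types of watched and ordinary agents.* Draw the $g_i$ independently, each as in $P_i$. The arrows form no cycle, by condition 2, so we can process the agents in a topological order.

If $i$ is ordinary, draw $h_i$ and $T_i$ as in $P_i$.

If $i$ is exceptional, let $p_i$ give probability $\delta$ to each nonzero type and the rest to $0$, for a small $\delta$ chosen later. Draw $h_i$ from $J_i=\sum_tp_i(t)\mu_i(\cdot\mid t)$, and postpone $T_i$.

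If $j$ is watched by $i$, use a new source $\lambda_j$ to draw a draft type $Y_j$ from

$$\frac{K^i_j(\cdot\mid h_i,g_i)-\varepsilon/m_j}{1-\varepsilon}.$$

This needs $h_i$ only if $i\to j$, in which case $h_i$ has been drawn. Give $T_j$ the positive kernel

$$R_j(t)=(1-\varepsilon)\mathbf 1[t=Y_j]+\varepsilon/m_j .$$

The two stages together draw $T_j$ from $K^i_j$, so its marginal $p_j$ is everywhere at least $\kappa$. Put $J_j=\sum_tp_j(t)\mu_j(\cdot\mid t)$. Using another new source $\nu_j$, draw $h_j$ given $Y_j$ so that

$$\Pr(Y_j=y,\;h_j=h)=\frac{p_j(y)\mu_j(h\mid y)-\varepsilon J_j(h)/m_j}{1-\varepsilon}.$$

This is possible because the right side is positive and its sum over $h$ is $\Pr(Y_j=y)$. Applying $R_j$ gives $\Pr(T_j=t,h_j=h)=p_j(t)\mu_j(h\mid t)$.

*Step 2: the construction respects $G$.* For a source of $P_i$, let $X$ be the set of agents in $B_i$ who see it in that prior. We show the sources as follows.

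| Source | Shown to | Common cause by |
|---|---|---|
| a component of $g_i$ | $X^*$ | condition 3 |
| a component of $h_i$, for ordinary $i$ | $\{i\}\cup X^*$ | condition 4a |
| $h_i$, for exceptional $i$ | $D_i^*$ | condition 4b |
| $\lambda_j$ and $\nu_j$ | $\{j\}^*$ | condition 3 |

By induction, each $Y_j$ is a function of sources shown to all of $\{j\}^*$. The only case not read off the table is $i\to j$ with $i$ watched. There $h_i$ is a function of $Y_i$ and $\nu_i$, and $\{j\}^*\subseteq\{i\}^*$. In particular, each kernel uses only sources shown to its node.

*Step 3: the beliefs of watched and ordinary agents.* For such an agent $i$, the posterior of $h_i$ given $T_i$ is $\mu_i$. We claim that $(T_i,h_i)$ is independent of the collection consisting of $g_i$, the sources $\lambda_j$ and the randomness in the kernels $R_j$, for $j\in B_i$.

This is clear for ordinary $i$. For watched $i$, the pair involves $\lambda_j$, the kernel $R_j$, or the $g$ of the watcher of $j$ only when $i\in\{j\}^*$. By condition 2 no such $j$ is in $B_i$, which proves the claim.

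Hence, given $(T_i,h_i)$, the types $T_{B_i}$ have distribution $\pi_i(\cdot\mid h_i)$, and (1) gives (b) for $i$. For exceptional $i$ we obtain in the same way

$$\Pr(T_{B_i}=\cdot)=\sum_hJ_i(h)\,\pi_i(\cdot\mid h)=\sum_tp_i(t)P_i(\cdot\mid t).\tag{2}$$

*Step 4: the exceptional agents.* We attach the type of such an agent $i$ by letting it see part of the noise of her neighbors. For each $j\in D_i$, show to $i$ and $j$ a new source with three independent parts:

- a bit $c_j$, equal to $1$ with probability $\varepsilon/2$;
- a uniform element $h'_j$ of the range of $h_i$;
- a uniform residue $z_j$ modulo $m_j$.

Replace the kernel $R_j$ by

$$K^i_j(t-z_j\mid h'_j,g_i)\quad\text{if }c_j=1,\qquad\quad \frac{R_j(t)-\varepsilon/(2m_j)}{1-\varepsilon/2}\quad\text{if }c_j=0 .$$

The new kernel is positive, and its average over the new source is $R_j$. The joint distribution of the types already built is therefore unchanged. Different exceptional agents modify different kernels, by condition 1.

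Let $A_h$ be the event that $c_j=1$, $z_j=0$ and $h'_j=h$ for all $j\in D_i$. These events are disjoint, and are determined by sources shown to $T_i$. They have a common probability $\rho>0$ that does not depend on $\delta$. Given $A_h$, the types $T_{B_i}$ have distribution $\pi_i(\cdot\mid h)$.

Let $T_i$ take each value $t\neq0$ with probability

$$\delta\kappa+\frac{\delta}{\rho}\sum_h\mathbf 1[A_h]\,\big(\mu_i(h\mid t)-\kappa J_i(h)\big),$$

and the value $0$ otherwise. The displayed number lies between $\delta\kappa$ and $\delta\kappa+\delta/\rho$, so this is a positive kernel for small $\delta$. By (1) and (2), for $t\ne0$,

$$\Pr(T_i=t,\;T_{B_i}=\cdot)=\delta\sum_h\mu_i(h\mid t)\,\pi_i(\cdot\mid h)=p_i(t)P_i(\cdot\mid t).$$

Subtracting these equations from (2) gives $\Pr(T_i=0,\,T_{B_i}=\cdot)=p_i(0)P_i(\cdot\mid0)$. Thus (b) holds for all agents. Q.E.D.

The necessity arguments in both theorems use only that $Q$ gives each type positive probability. Allowing the single MAID to have noiseless types would therefore not enlarge the class of structures in Theorem 2.

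## 6. USING THE CRITERION TO ANALYZE ORGANIZATIONS

With two agents, conditions 1, 3 and 4 always hold. The CPA is then a restriction exactly when each agent is blind to the other and at least one block links their types. With more agents, condition 1 is the first to check. In the example of the introduction it fails when both investors are blind to the founder. The hidden market condition removes their blindness.

The other conditions matter when no two agents disagree about the same person. Consider an agency organized as a chain, whose members act simultaneously. For $k<n$, members $k$ and $k+1$ draw on a common informant, represented by a state $S_k$ that is a parent of both their types. The payoff of member $k$ depends on her type, her action and the action of member $k+1$, if there is one. All blocks have this same graph, so $B_k=D_k=\{k+1\}$ for $k<n$.

Ignoring the graph, the relevant beliefs $P_k(t_{k+1}\mid t_k)$ always fit into one distribution, namely a Markov chain. But the graph says that members two steps apart have independent types, which a Markov chain will usually violate.

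For $n=3$ a single MAID nevertheless always exists. Member 1 fails 4a but satisfies 4b, since $D_1^*=\{2,3\}$. The prior built in the proof makes one of her types nearly certain. Her other types keep their exact beliefs, but occur too rarely to disturb those of member 2.

For $n=4$ condition 3 fails, since $\{2\}^*=\{2,3,4\}$ has no common cause. An observer who knew only the graph and the set of equilibria could, in some games, conclude that the members have no common prior. This remains true if we give *every pair* of members an informant. The graph then implies no independence among the types, so the obstacle cannot be found by testing for independence.

Finally, return to the chain of four and add the edge $S_1\to U_1$. Member 1 is no longer blind, all four conditions hold, and every disagreement can again be described as a difference in tastes. This includes the disagreements among members 2, 3 and 4, whose own part of the graph has not changed.

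## 7. CONCLUSION & FUTURE WORK

For games with one noisy, exogenous type per agent, we have determined when a collection of subjective diagrams can be replaced by a single MAID on a given graph. Utilities can absorb every belief except those about agents to whom one is blind. The remaining beliefs always fit into one prior exactly under the four conditions of Section 5. When the conditions hold, methods for ordinary MAIDs apply to the representing game. Its states may have large domains and its utilities may take large values, and we have not tried to minimize either.

Three questions remain open. First, our results on sets of equilibria assume simultaneous moves and use games with many ties. With sequential moves, a belief may affect payoffs without affecting any choice. Second, we have not treated signals that several agents observe. Third, we have not treated signals that depend on actions, as in the forged weather forecast of [2].

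Disagreement can be removed in that last setting too. Suppose it is commonly known that Alice uses the block in which she controls the forecast, and Bob the block in which the weather does. Add a hidden fair coin to the weather node, and let it choose which mechanism produces the forecast. Pay each player double when her or his own mechanism is chosen, and nothing otherwise. This MAID on the union graph reproduces both expected payoffs. A criterion covering all such games would show how many reasoning patterns across blocks need more than one block.
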